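\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\H}{\mathbb{H}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Ov}{\mathscr{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\distconv}{\xrightarrow[N\to\infty]{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
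\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{\textsc{Overlaps of Quaternionic Random Matrices\\ beyond the Ginibre Ensemble}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dubach showed that in the quaternionic Ginibre ensemble (QGE) of size $N$, the diagonal overlap of an eigenvalue conditioned to be zero is asymptotically distributed as $2N/\ga_4$, where $\ga_\nu$ is a gamma variable of parameter $\nu$. We extend this result to quaternionic matrices whose entries are independent and centered, have the covariance of QGE, and have uniformly bounded moments of order $4+\delta$. No density is assumed. We first prove that smooth statistics of the eigenvalues and of all their overlaps, diagonal or not, in finitely many microscopic windows have the same joint distribution as for QGE, up to a polynomially small error. The windows may lie in the bulk or at the edge, on or off the real axis. \medskip

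We then condition on the presence of eigenvalues in $k$ discs, of radius slightly below the microscopic scale, around bulk points $z_i$ of the closed upper half-plane at mutual distances $\gg N^{-1/2}$. If each $\sqrt N\im z_i$ tends to $0$ or to $\infty$, the diagonal overlaps divided by $2N(1-|z_i|^2)$ are asymptotically independent, with limit $1/\ga_4$ in the first case and $1/\ga_2$ in the second.
\end{abstract}

\tableofcontents

\section{Introduction}

Since the work of Chalker and Mehlig \cite{CM}, the non-orthogonality of the eigenvectors of a random matrix has been measured by the matrix of overlaps. In each of the three Gaussian ensembles of Ginibre \cite{Ginibre}, a diagonal overlap has been found to follow an inverse gamma law in the limit. The parameter is $2$ in the complex bulk \cite{BD,Fyodorov}, $1$ for real bulk eigenvalues of real matrices \cite{Fyodorov}, and $4$ at the origin in the quaternionic case \cite{Dubach}. The first two laws are known to persist for independent entries with moments of all orders \cite{Osman1}. Our aim is to prove that the third one is universal too, jointly at several points, for independent isotropic entries with $4+\delta$ moments.

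\subsection{Quaternionic matrices and their overlaps}

Throughout, $n=2N$. A quaternion is identified with a complex matrix $\left(\begin{smallmatrix}u&v\\-\bar v&\bar u\end{smallmatrix}\right)$, so that $\M_N(\H)\subset\M_n(\C)$. Traces, determinants and eigenvalues always refer to the complex matrix, and $\|\cdot\|_2$ is the Frobenius norm. The spectrum of $X\in\M_N(\H)$ is symmetric about the real axis. We write $\Sp(N)$ for the group of unitary elements of $\M_N(\H)$.

If $\la,\la'$ are simple eigenvalues with spectral projectors $P_\la,P_{\la'}$, their overlap is
$$
\Ov(\la,\la')=\tr\left(P_\la^*P_{\la'}\right).
$$
This agrees with the definition by biorthogonal eigenvectors used in \cite{Dubach}, and it is invariant under unitary conjugation.

Let $e_0,\dots,e_3$ be the quaternions $1,\mathbf i,\mathbf j,\mathbf k$, and let $\mathcal B$ be the real basis of $\M_N(\H)$ formed by the matrices $E_{ab}e_\alpha$, with $e_\alpha$ in position $(a,b)$ and zeros elsewhere. It is also a complex basis of $\M_n(\C)$. We denote by $M\mapsto M^\vee$ the complex linear map which coincides with $M\mapsto M^*$ on $\M_N(\H)$. Explicitly, $M^\vee=JM^tJ^{-1}$, where $J$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. This map reverses products and preserves the trace and the Frobenius norm.

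\begin{fact}\label{sumrules}
For $M,M'\in\M_n(\C)$,
$$
\sum_{B\in\mathcal B}\tr(BM)\tr(B^*M')=2\tr(MM'),\qquad
\sum_{B\in\mathcal B}BMB^*=2\tr(M)\,\mathrm{Id},\qquad
\sum_{B\in\mathcal B}BMB=-2M^\vee .
$$
\end{fact}

The first two identities hold because $\mathcal B/\sqrt2$ is an orthonormal basis of $\M_n(\C)$. The third follows by linearity from $\sum_\alpha e_\alpha qe_\alpha=-2\bar q$, $q\in\H$. Note also that $B\mapsto B^*$ permutes $\mathcal B$ up to signs.

\subsection{Gaussian and non-Gaussian ensembles}

We denote by $G$ an unscaled QGE matrix: the numbers $u,v$ in all its entries are independent standard complex Gaussians. The scaled matrix is $\hG=G/\sqrt n$. The eigenvalues of $G$ are $\la_1,\bar\la_1,\dots,\la_N,\bar\la_N$, where $(\la_1,\dots,\la_N)\in\C^N$ has density \cite{Ginibre}
\begin{equation}\label{density}
\frac{1}{(2\pi)^NN!\prod_{i=1}^N(2i-1)!}\prod_{i<j}|\la_i-\la_j|^2\prod_{i\le j}|\la_i-\bar\la_j|^2\prod_ie^{-|\la_i|^2}.
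\end{equation}
We use three more known properties, all recalled in \cite{Dubach}.
\begin{itemize}
\item The Schur form of $G$ is block upper triangular, with diagonal blocks $\Diag(\la_i,\bar\la_i)$. The blocks above the diagonal are independent of each other and of the $\la_i$, and distributed as entries of $G$.
\item The set $\{|\la_i|^2\}$ is distributed as a set of independent variables $\{\ga_2,\ga_4,\dots,\ga_{2N}\}$ \cite{Rider}.
\item The empirical spectral measure of $\hG$ tends in probability to the uniform law on the unit disc \cite{BGC}.
\end{itemize}

\begin{definition}
Fix $\delta\in(0,1]$ and $\mu>0$. A random matrix $X=(x_{ab})\in\M_N(\H)$ is \emph{admissible} if its entries are independent, the four real coordinates $x_{ab}^\alpha$ of each entry are centered and uncorrelated with variance $\frac1{2n}$, and $\E|\sqrt n\,x_{ab}|^{4+\delta}\le\mu$.
\end{definition}

We take $\mu$ large enough for $\hG$ to be admissible. The entries need not be identically distributed, symmetric or continuous. For instance, they may be uniform on the eight points $\pm e_\alpha/\sqrt N$.

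\subsection{Known and new results}

The table below places our results next to the closest earlier ones. Comments follow.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|p{2.9cm}|p{5.2cm}|p{6.3cm}|}
\cline{2-3}
\multicolumn{1}{c|}{}&Earlier work, for QGE&This paper, for admissible matrices\\ \hline
Diagonal overlap at the origin&$\Ov/n\to\ga_4^{-1}$ given $\la_1=0$ \newline (\cite{Dubach}, Theorem 3.5)&$\Ov/n\to\ga_4^{-1}$ given an eigenvalue in a small disc around $0$ (Theorem \ref{main})\\ \hline
Other points&Mean on the real axis \cite{ABN}; heuristic mean off the axis \cite{AFK}&Independent limits $\ga_4^{-1}$ or $\ga_2^{-1}$ at $k$ separated bulk points, very near or far from the axis (Theorem \ref{main})\\ \hline
Matrix of overlaps&Formulae for mean values \cite{AFK,ABN}&Same joint law as for QGE in microscopic windows, bulk or edge (Theorem \ref{comparison})\\ \hline
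Empirical measure&Circular law \cite{BGC}&Joint limit for eigenvalues and diagonal overlaps (Corollary \ref{LLN})\\ \hline
\end{tabular}
\end{center}

\begin{itemize}
\item Theorem \ref{main} extends the limit theorem of \cite{Dubach} in three directions: the entries are no longer Gaussian, the point is no longer the origin, and several eigenvalues are conditioned at once. In particular, the law $\ga_4^{-1}$ holds along the real axis in the bulk, as anticipated at the end of \cite{Dubach}. Since the entries may be discrete, we condition on discs rather than on points. Their radius is $\eta/\sqrt n$, where $\eta\to0$ at most at a small polynomial rate.

\item Theorem \ref{comparison} is the universality statement behind it. The closest results we know are due to Osman. They concern one eigenvalue and its diagonal overlap, for complex matrices and for real eigenvalues of real matrices \cite{Osman1}, and for complex bulk eigenvalues of real matrices \cite{Osman2}. They assume moments of all orders and, like \cite{MO}, go through local laws and matrices with a Gaussian component. We treat the quaternionic class, include off-diagonal overlaps, and need $4+\delta$ moments. Our statement concerns the distribution of linear statistics, whereas those of \cite{Osman1,Osman2} concern their expectation.

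\item Section \ref{Gauss} contains the Gaussian input, including the asymptotic independence. It starts from the expression of an overlap through a resolvent \cite{Fyodorov} and from a change of variables used by Osman \cite{Osman1,Osman2}. We never evaluate the resulting expectation of determinants, and rely on the fact that it is a polynomial of bounded degree.

\item Sections \ref{Lind} and \ref{Univ} compare $X$ with $\hG$ by Lindeberg's method, applied to a statistic multiplied by a smooth cutoff, as in the four moment theorem of Tao and Vu \cite{TV1}; see \cite{TV2,CES} for non-Hermitian comparison theorems. Here only two moments match. The third order terms are small by parity, an idea related to the unmatched indices of \cite{SX}. The main point is the fourth order. Symplectic invariance reduces it to two numbers, which Gaussian integration by parts identifies with the expectations of two second order operators. On local statistics, these operators are small for deterministic reasons. The proof requires no local law and no bound on the least singular value of the non-Gaussian matrix.
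\end{itemize}

The letters $c,C$ denote positive constants independent of $N$, and $N$ is assumed large. We write $a\asymp b$ if $cb\le a\le Cb$. We write $Y=O_P(a)$ if $Y/a$ is tight, $Y\asymp_Pa$ if both $Y/a$ and $a/Y$ are tight, and $Y=o_P(a)$ if $Y/a\to0$ in probability.

\section{Overlaps of QGE}\label{Gauss}

In this section eigenvalues are unscaled. We use two classical properties of polynomials in Gaussian variables: the equivalence of moments \cite[Chapter 5]{Janson} and the Carbery--Wright inequality \cite{CW}.

\begin{fact}\label{poly}
If $P\neq0$ is a complex polynomial of degree at most $d$ in any number of independent Gaussian variables, then $\|P\|_{L^2}\le C_d\|P\|_{L^1}$ and $\P(|P|\le u\|P\|_{L^2})\le C_du^{1/d}$ for all $u>0$.
\end{fact}

\subsection{Tilted ensembles}

\begin{definition}
A \emph{$d$-tilt} is a probability measure $\P_\Theta$ with density $\Theta/\E\Theta$ with respect to QGE, where $\Theta$ is a nonnegative polynomial in the real coordinates of $G$, invariant under conjugation by $\Sp(N)$, and of degree at most $d$ in the coordinates of each quaternionic row.
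\end{definition}

The basic example is $\Theta_\bz(G)=\prod_{i=1}^k|\det(G-z_i)|^2$ for $\bz=(z_1,\dots,z_k)$, with $d=4k$. By \eqref{density}, conditionally on $\la_i=z_i$ for $i\le k$, the other eigenvalues are those of the tilt $\Theta_\bz$ in size $N-k$. For the same reason, the correlation functions of the eigenvalues in the upper half-plane are
\begin{equation}\label{rho}
\rho_k(\bz)=\prod_{i=1}^k\frac{|z_i-\bar z_i|^2e^{-|z_i|^2}}{\pi(n-2i+1)!}\ \prod_{i<j}|z_i-z_j|^2|z_i-\bar z_j|^2\ \E\Theta_\bz ,
\end{equation}
the expectation being taken in size $N-k$. We set $\rho_0=1$. \medskip

Fix $z\in\C$, and write $y=\im z$ and $v_0=(1,0,\dots,0)$. The first complex row $g$ of $G$ is a standard Gaussian vector of $\C^n$, and it determines the second. For $s\in[0,1]$, let $G^s\in\M_N(\H)$ be obtained by replacing $g$ with $(1-s)zv_0+\sqrt s\,g$. Finally, let $w$ be a standard complex Gaussian row vector independent of $G$, and put
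$$
\eps=\frac1{1+\|w(G-z)^{-1}\|^2},\qquad \omega(s)=(1-s)^{n-1}e^{s|z|^2}.
$$

\begin{lemma}[Change of variables]\label{change}
For every tilt and every function $\varphi\ge0$ which is invariant under conjugation of its second argument by $\Sp(N)$,
\begin{equation}\label{cv}
\E_\Theta\,\varphi(\eps,G)=\frac{e^{-|z|^2}}{(n-1)!\,\E\Theta}\int_0^1\omega(s)\,\E\Big[\varphi(s,G^s)\,\Theta(G^s)\,|\det(G^s-z)|^2\Big]\frac{\dd s}{s}.
\end{equation}
\end{lemma}

\begin{proof}
Given $G$, the vector $v=w(G-z)^{-1}$ has density $\pi^{-n}|\det(G-z)|^2e^{-\|v(G-z)\|^2}$. We use polar coordinates with $t=\|v\|^2$. As $\Sp(N)$ acts transitively on the unit sphere of $\C^n$, the direction of $v$ can be taken to be $v_0$, so that
$$
\E\Theta\cdot\E_\Theta\,\varphi(\eps,G)=\int_0^\infty\frac{t^{n-1}}{(n-1)!}\,\E\Big[\varphi\big(\tfrac1{1+t},G\big)\Theta(G)|\det(G-z)|^2e^{-t\|g-zv_0\|^2}\Big]\dd t .
$$
With $s=1/(1+t)$, we have $\|g\|^2+t\|g-zv_0\|^2=s^{-1}\|g-(1-s)zv_0\|^2+(1-s)|z|^2$. The exponential therefore turns $G$ into $G^s$ and leaves a factor $s^ne^{-(1-s)|z|^2}$. Since $t^{n-1}s^n|\dd t|=(1-s)^{n-1}\dd s/s$, the claim follows.
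\end{proof}

Write $G=\left(\begin{smallmatrix}G_0&G_r\\G_c&G'\end{smallmatrix}\right)$, where $G_0$ is a single quaternion. By Schur's formula,
\begin{equation}\label{schur}
\det(G^s-\xi)=\det(G'-\xi)\det\Delta_s(\xi),\qquad \Delta_s(\xi)=(1-s)\Diag(z,\bar z)-\xi+\sqrt s\,K(\xi),
\end{equation}
where $K(\xi)=G_0-G_r(G'-\xi)^{-1}G_c$ is a complex $2\times2$ matrix. For $\xi=z$ and $K=K(z)$,
\begin{equation}\label{Delta}
\det\Delta_s(z)=s\det K-\sqrt s\,(2iy+s\bar z)K_{11}-s^{3/2}zK_{22}+sz(2iy+s\bar z).
\end{equation}

\begin{lemma}[Size of the resolvent]\label{size}
Consider a $d$-tilt and a point $|z|\le\sqrt n+A$, and let $\sigma=(n-|z|^2)_++\sqrt n$. The following holds, with constants depending on $d$ and $A$ only.
\begin{enumerate}
\item[(i)] The variable $\sigma\eps$ has a continuous density $q$ on $[0,\sigma]$, and $q(x)\le Ce^{-x/2}$. If $q(0)=0$, then $q(x)\le Cxe^{-x/2}$.
\item[(ii)] $\E_\Theta\|(G-z)^{-1}\|_2\le C\sqrt\sigma$.
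\item[(iii)] The singular values $r_1\ge r_2\ge\cdots$ of $(G-z)^{-1}$ satisfy $\sum_{j\ge2}r_j^2\asymp_P\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $\E[\Theta(G^s)|\det(G^s-z)|^2]$ is a polynomial in $\sqrt s$, and it is even because $g$ and $-g$ have the same law. It is thus a polynomial in $s$, of degree at most $d+4$. It vanishes at $s=0$, where the first row of $G^s-z$ is zero. Hence $q(x)=\omega(x/\sigma)P(x)$, where $P$ has degree at most $d+3$ and is nonnegative on $[0,\sigma]$.

For $s\le1/\sigma$ we have $\log\omega(s)\ge-(n-|z|^2)s-ns^2\ge-2$. For all $s\in[0,1]$,
$$
\log\omega(s)\le-\sigma s+C\sqrt n\,s-\tfrac{n-1}2s^2\le-\sigma s+C .
$$
The first bound gives $\int_0^1|P|\le e^2$, so the coefficients of $P$ are bounded. The second bound then gives (i). Next, (ii) follows from $\E\eps^{-1/2}\le C\sqrt\sigma$ and from $\E\|wM\|\ge c\|M\|_2$, valid for any fixed $M$.

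For (iii), write $1/\eps=1+\sum r_j^2|\xi_j|^2$, where the $\xi_j$ are i.i.d. standard complex Gaussians given $G$. Fix $u\in(0,1)$ and let $\mathcal A=\{r_1^2\le\sigma/u,\ \sum_{j\ge2}r_j^2\le u\sigma\}$. On $\mathcal A$, with conditional probability at least $u^2/4$, we have both $|\xi_1|^2\le u^2$ and $\sum_{j\ge2}r_j^2|\xi_j|^2\le2u\sigma$. For large $N$ this forces $\sigma\eps\ge1/(4u)$. By (i), $\P_\Theta(\mathcal A)\le Cu^{-2}e^{-1/(8u)}$. By (ii), $\P_\Theta(\sum_jr_j^2>\sigma/u)\le C\sqrt u$. Both bounds tend to zero with $u$.
\end{proof}

\begin{lemma}\label{intensity}
Let $z_1,\dots,z_k,z$ be in the upper half-plane, with $k\ge0$ and $|z|\le\sqrt n+A$. Let $q$ be the density of Lemma \ref{size} for the tilt $\Theta_\bz$ in size $N-k$. Then, with constants depending on $k$ and $A$ only,
$$
\rho_{k+1}(\bz,z)\asymp q(0)\rho_k(\bz),\qquad\text{and in particular}\qquad\rho_{k+1}(\bz,z)\le C\rho_k(\bz).
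$$
\end{lemma}

\begin{proof}
By \eqref{schur} and \eqref{Delta}, as $s\to0$,
$$
s^{-1}\Theta_\bz(G^s)|\det(G^s-z)|^2\ \longrightarrow\ 4y^2|K_{11}|^2\,\Theta_{(\bz,z)}(G')\prod_{i=1}^k|z-z_i|^2|\bar z-z_i|^2 .
$$
Moreover $\E(|K_{11}|^2\mid G')=1+\|(G'-z)^{-1}\|_2^2$. Comparing \eqref{cv} with \eqref{rho}, we find
$$
\sigma q(0)\rho_k(\bz)=\pi\rho_{k+1}(\bz,z)\,\E(1/\eps'),
$$
where $\eps'$ is the variable $\eps$ for the tilt $\Theta_{(\bz,z)}$ in size $N-k-1$, at the same point $z$. This tilt vanishes on matrices with eigenvalue $z$, so the density of $\eps'$ vanishes at $0$. Lemma \ref{size}(i) then gives $\E(1/\eps')\asymp\sigma$, since a bounded change of size alters $\sigma$ by a bounded factor.
\end{proof}

\subsection{Several conditioned eigenvalues}

A tuple $\bz=(z_1,\dots,z_k)$ of points of the open upper half-plane, depending on $N$, is called \emph{separated} if $\limsup|z_i|^2/n<1$ for all $i$ and $|z_i-z_j|\to\infty$ for $i\ne j$. Then $|z_i-\bar z_j|\to\infty$ as well. We write $y_i=\im z_i$.

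For $\kappa\in\{1,2\}$, apply Lemma \ref{change} at $z=z_1$ with
$$
\Theta(G)=|\det(G-z_1)|^{2\kappa-2}\prod_{i=2}^k|\det(G-z_i)|^2 .
$$
Let $\Q$ be the law of $(s,G)$ whose density, with respect to the product of Lebesgue measure and QGE, is proportional to $s^{-1}\omega(s)\Theta(G^s)|\det(G^s-z_1)|^2$. The lemma reads $\E_\Theta\varphi(\eps,G)=\E_\Q\varphi(s,G^s)$.

\begin{lemma}\label{underQ}
Let $\bz$ be separated, $R_i=(G'-z_i)^{-1}$, $K=K(z_1)$ and $\theta=1-|z_1|^2/n$. Under $\Q$, the Frobenius norms of $R_i$, $G_rR_i$, $R_iG_c$ and $K(z_i)$ are $O_P(\sqrt n)$, and
$$
x:=ns\asymp_P1,\qquad|K_{11}|\asymp_P\sqrt n,\qquad|\det K|\asymp_Pn .
$$
The conditional density of $x$ given $G$ is proportional to
\begin{equation}\label{cond}
(1+o_P(1))\,e^{-\theta x}x^{\kappa-1}|\Psi(x)|^{2\kappa},\qquad
\Psi(x)=\sqrt x\,\frac{\det K}n-2iy_1\frac{K_{11}}{\sqrt n}+\sqrt x\,O_P\Big(\frac{1+y_1}{\sqrt n}\Big),
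\end{equation}
where the errors are uniform on bounded subsets of $[0,\infty)$.
\end{lemma}

\begin{proof}
The claim on $x$ follows from Lemma \ref{size}(i). Under $\Q$, the density of $G$ with respect to QGE is a nonnegative polynomial, of bounded degree in each quaternionic row and in each quaternionic column. It is invariant under conjugation by $1\oplus\Sp(N-1)$. This has two consequences. First, the law of $G'$ is a $d$-tilt with $d$ bounded, so Lemma \ref{size} applies to each $R_i$. Second, given $G'$, the density of $(G_0,G_r,G_c)$ with respect to the Gaussian law is a polynomial of bounded degree. By Fact \ref{poly} it is bounded in $L^2$, so that
$$
\Q(\mathcal A\mid G')\le C\,\P(\mathcal A\mid G')^{1/2}
$$
for every event $\mathcal A$ depending on $G$. To prove the estimates in probability, we may therefore take $(G_0,G_r,G_c)$ Gaussian and independent of $G'$.

The upper bounds then follow from conditional second moments. The lower bound on $K_{11}$ follows from Fact \ref{poly} and $\E(|K_{11}|^2\mid G')=1+\|R_1\|_2^2$.

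For $\det K$, let $(g_i)$ be the first row of $G_r$, and let $i'$ be the other index in the block of $i$. The minor of $G_r$ on the columns $i<j$ is $\pm g_i\bar g_{j'}\pm g_j\bar g_{i'}$. The variables $g_i\bar g_l-\delta_{il}$ are orthonormal, so these minors are uncorrelated, with variance $2$. The same holds for $G_c$. By the Cauchy--Binet formula, with $r_j$ the singular values of $R_1$,
$$
\E\big(|\det(G_rR_1G_c)|^2\mid G'\big)\ge4\sum_{i<j}r_i^2r_j^2\ge2\Big(\sum_{j\ge2}r_j^2\Big)^2 .
$$
The average of $\det K$ over $G_0$ is $\det(G_rR_1G_c)+2$. Hence the conditional $L^2$ norm of $\det K$ is at least $\sum_{j\ge2}r_j^2-2$. Lemma \ref{size}(iii) and Fact \ref{poly} give the lower bound.

Finally, by \eqref{schur}, the conditional density of $x$ is proportional to
$$
\omega(x/n)\,x^{\kappa-1}|\Psi(x)|^{2\kappa}\prod_{i\ge2}|\det\Delta_{x/n}(z_i)|^2,\qquad\Psi(x)=x^{-1/2}\det\Delta_{x/n}(z_1).
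$$
The expansion of $\Psi$ is read from \eqref{Delta}. For bounded $x$ we have $\omega(x/n)=(1+o(1))e^{-\theta x}$ and
\begin{equation}\label{far}
\Delta_{x/n}(z_i)=\Diag(z_1-z_i,\bar z_1-z_i)+O_P(1),\qquad i\ge2 .
\end{equation}
Both diagonal entries tend to infinity, so the last product is constant up to a factor $1+o_P(1)$.
\end{proof}

\begin{theorem}[Joint limit for QGE]\label{joint}
Let $\bz$ be separated.
\begin{enumerate}
\item[(a)] $\displaystyle\liminf_{N\to\infty}\ \rho_k(\bz)\prod_{i=1}^k(1+y_i^{-2})>0$.
\item[(b)] Assume that each $y_i$ tends to $0$ or to $\infty$, and set $\nu_i=4$ or $\nu_i=2$ respectively. Conditionally on $\{\la_1=z_1,\dots,\la_k=z_k\}$,
$$
\left(\frac{\Ov(\la_i,\la_i)}{n-|z_i|^2}\right)_{i\le k}\distconv\left(\ga_{\nu_i}^{-1}\right)_{i\le k},
$$
where the $k$ gamma variables are independent.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma \ref{underQ} in size $N-k+1$ for (a) and in size $N-k$ for (b). This bounded shift does not affect the asymptotics.

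(a) Take $\kappa=1$. By Lemma \ref{intensity} and induction on $k$, it suffices to show that the density of $x$ at $0$ is at least $cy_1^2/(1+y_1^2)$. This density is the expectation of the conditional density at $0$. Choose $M$ and then $M'$ so large that, with $\Q$-probability at least $1/2$, the conditional mass of $[0,M]$ is at least $1/2$, $|\Psi(0)|\ge y_1/M'$, and $\sup_{[0,M]}|\Psi|\le M'(1+y_1)$. The required bound then follows from \eqref{cond}.

(b) Write the conditioned Schur form as $\left(\begin{smallmatrix}T&V\\0&T'\end{smallmatrix}\right)$ with $T\in\M_k(\H)$. Here $T'$ is the Schur form of the tilt $\Theta_\bz$, the matrix $V$ is Gaussian, and the three blocks are independent. Let $r$ and $l$ be the right and left eigenvectors of $T$ for $z_i$, with $(2i-1)$-th coordinate equal to $1$; then $lr=1$. Their $2i$-th coordinate is zero, because the diagonal blocks are diagonal. The other coordinates are obtained by substitution, dividing only by $z_i-z_j$ and $z_i-\bar z_j$ with $j\ne i$, so they are $o_P(1)$. The eigenvectors of the full matrix are $(r,0)$ and $(l,-lV(T'-z_i)^{-1})$. By Lemma \ref{size}(ii),
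$$
\Ov(\la_i,\la_i)=t_i+o_P(n),\qquad t_i=\|w_i(T'-z_i)^{-1}\|^2,
$$
where $w_i$ is row $2i-1$ of $V$. The $w_i$ are independent standard Gaussian vectors, so the joint law of the $t_i$ is unchanged if $T'$ is replaced by the tilted matrix itself. By Lemma \ref{change}, $\big((1+t_1)^{-1},t_2,\dots,t_k\big)$ has the law of
$$
\big(s,\ \|w_2(G^s-z_2)^{-1}\|^2,\dots,\|w_k(G^s-z_k)^{-1}\|^2\big)
$$
under $\Q$, with $\kappa=2$. For $i\ge2$, block inversion gives
$$
(G^s-z_i)^{-1}=\begin{pmatrix}0&0\\0&R_i\end{pmatrix}+\begin{pmatrix}\mathrm{Id}\\-R_iG_c\end{pmatrix}\Delta_s(z_i)^{-1}\begin{pmatrix}\mathrm{Id}&-\sqrt s\,G_rR_i\end{pmatrix}.
$$
By Lemma \ref{underQ} and \eqref{far}, the three factors of the last term have Frobenius norms $O_P(\sqrt n)$, $o_P(1)$ and $O_P(1)$. Up to $o_P(n)$, the variables $t_2,\dots,t_k$ are therefore functions of $G',w_2,\dots,w_k$ only.

Now consider \eqref{cond} on a compact subset of $(0,\infty)$. If $y_1\to0$, the first term of $\Psi$ dominates, and if $y_1\to\infty$ the second one does. In both cases the conditional density is proportional to $(1+o_P(1))x^{\nu_1-1}e^{-\theta x}$. As $x\asymp_P1$, the conditional law of $\theta x$ given $G$ converges in probability, in total variation, to the law of $\ga_{\nu_1}$. Thus, in any limit point of the tight sequence $(t_i/(n-|z_i|^2))_{i\le k}$, the first coordinate is distributed as $\ga_{\nu_1}^{-1}$ and is independent of the vector formed by the others. The same applies to every coordinate, which proves (b).
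\end{proof}

\section{Comparison with QGE}\label{Lind}

For a smooth function $F$ on $\M_N(\H)$, we denote by $D^jF$ its $j$-th differential, and by $\partial^jF$ any of its partial derivatives of order $j$ in the basis $\mathcal B$. We set $F^U(X)=F(UXU^*)$ and
$$
\cL_1F(X)=D^2F(X)[X,X],\qquad\cL_2F(X)=\sum_{B\in\mathcal B}D^2F(X)[BX,B^*X].
$$
The letter $I$ stands for an ordered quadruple of distinct indices in $\{1,\dots,N\}$. For $U\in\Sp(4)$, the matrix $U_I\in\Sp(N)$ acts as $U$ on the coordinates in $I$ and fixes the others.

\begin{proposition}[Two moment comparison]\label{abstract}
Let $F:\M_N(\H)\to\R$ be smooth. Assume that, everywhere on $\M_N(\H)$:
\begin{enumerate}
\item[(H1)] $|\partial^jF|\le\Lambda$ for $0\le j\le9$;
\item[(H2)] $F^U=F$ for every signed permutation matrix $U$ of size $N$;
\item[(H3)] for every $U\in\Sp(4)$, the average over $I$ of $\max|\partial^4(F^{U_I}-F)|$ is at most $\Lambda/n$, the maximum being over all partial derivatives of order four;
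\item[(H4)] $|\cL_1F|+|\cL_2F|\le\Lambda n^{7/4}$.
\end{enumerate}
Then every admissible $X$ satisfies $|\E F(X)-\E F(\hG)|\le C\Lambda(n^{-1/4}+n^{-\delta/2})$, with $C=C(\delta,\mu)$.
\end{proposition}

In the rest of this section $F$ satisfies these assumptions and $X$ is any admissible matrix. We will use three consequences of Taylor's formula. First, if $\nu,\nu'$ are two admissible laws for one entry, then
\begin{equation}\label{swap}
\Big|\int g\,\dd(\nu-\nu')\Big|\le Cn^{-3/2}\sup|\partial^3g| .
\end{equation}
Second, setting one entry of $X$ to zero changes $\E g(X)$ by at most $Cn^{-1}\sup|\partial^2g|$. Third, if the partial derivatives of $g$ up to order four are bounded by $\Lambda$, and $(a,b)\ne(c,d)$, then
\begin{equation}\label{stein}
\E\big[x_{ab}^\alpha x_{cd}^\beta\,g(X)\big]=\frac1{4n^2}\E\big[\partial_{ab}^\alpha\partial_{cd}^\beta g(X)\big]+O(\Lambda n^{-5/2}).
\end{equation}
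Indeed, $\E[x_{ab}^\alpha h]=\frac1{2n}\E[\partial_{ab}^\alpha h]+O(n^{-3/2}\sup|\partial^2h|)$. We apply this to $h=\E(x_{cd}^\beta g\mid x_{ab})$, whose second derivatives are $O(\Lambda/n)$, and then once more in the entry $(c,d)$.

\subsection{Terms of order three}

\begin{lemma}\label{third}
Let $a\ne b$, and let $g$ be a partial derivative of $F$ of order three in the coordinates of the entry $(a,b)$. Then $|\E g(X)|\le C\Lambda/n$.
\end{lemma}

\begin{proof}
At a cost $O(\Lambda/n)$, we set the entries $(a,b)$ and $(b,a)$ to zero. Let $\mathcal A$ be the set of positions $(a,c)$ and $(c,a)$ with $c\ne a,b$. Define $\mathcal A'$ in the same way with the roles of $a$ and $b$ exchanged. These sets are disjoint. Changing the signs of all entries in $\mathcal A$ is a conjugation by a diagonal matrix of signs, which reverses the direction $E_{ab}$. By (H2), it changes $g$ into $-g$. The same holds for $\mathcal A'$.

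Let $\nu_{\mathcal A}$ be the joint law of the entries in $\mathcal A$, and $\check\nu_{\mathcal A}$ that of their opposites. Conditionally on the entries outside $\mathcal A\cup\mathcal A'$, the expectation of $4g$ is
$$
\iint g\ \dd(\nu_{\mathcal A}-\check\nu_{\mathcal A})\,\dd(\nu_{\mathcal A'}-\check\nu_{\mathcal A'}).
$$
Expand both differences as telescopic sums, one entry at a time. This gives $O(n^2)$ terms. By \eqref{swap} in two different entries, each of them is $O(n^{-3}\sup|\partial^6g|)=O(\Lambda n^{-3})$.
\end{proof}

\subsection{Terms of order four}

\begin{lemma}\label{fourth}
Let $a\ne b$, and let $g$ be a partial derivative of $F$ of order four in the coordinates of the entry $(a,b)$. Then $|\E g(X)|\le C\Lambda n^{-1/4}$.
\end{lemma}

\begin{proof}
\emph{Step 1: approximate invariance.} Suppose that $U\in\Sp(N)$ acts on at most eight coordinates and that $|\partial^3h|\le C\Lambda$. Then
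\begin{equation}\label{inv}
\E h(UXU^*)=\E h(X)+O(\Lambda n^{-1/2}).
\end{equation}
To see this, replace the $O(n)$ entries in the corresponding rows and columns by Gaussian ones. By \eqref{swap}, each side changes by $O(\Lambda n^{-1/2})$. The law of the new matrix is invariant under conjugation by $U$.

Let $\cT_I$ be the symmetric $4$-linear form on $\M_4(\H)$ obtained by restricting $\E D^4F(X)$ to matrices supported on $I\times I$. Any two quadruples are related by a permutation moving at most eight indices. By (H2) and \eqref{inv}, each $\cT_I$ is thus within $O(\Lambda n^{-1/2})$ of the average of these forms over $I$. By (H3) and \eqref{inv}, this average is invariant under conjugation by $\Sp(4)$, up to the same error. Integrating over $\Sp(4)$, we obtain an exactly invariant form $\cT$ such that
\begin{equation}\label{TI}
\cT_I=\cT+O(\Lambda n^{-1/2})\qquad\text{for all }I .
\end{equation}

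\emph{Step 2: two parameters.} Let $Y\in\M_4(\H)$ have only the entries $y_{13},y_{14},y_{23},y_{24}$. As a function of this $2\times2$ block, $\cT(Y,Y,Y,Y)$ is invariant under left and right multiplication by $\Sp(2)$. By the singular value decomposition, it is determined by its values on real diagonal blocks, where it is a symmetric quartic form, even in each of the two variables. Therefore
\begin{equation}\label{quartic}
\cT(Y,Y,Y,Y)=\theta_1\Big(\sum_{a,b}|y_{ab}|^2\Big)^2+\theta_2\sum_{a,c}\Big|\sum_by_{ab}\bar y_{cb}\Big|^2
\end{equation}
for some real $\theta_1,\theta_2$. The part of degree two in both $y_{13}$ and $y_{24}$ is $2\theta_1|y_{13}|^2|y_{24}|^2$. The part of degree one in each of the four entries is $4\theta_2\operatorname{Re}(y_{13}\bar y_{23}y_{24}\bar y_{14})$. By polarization, for all $\alpha,\beta,\gamma\in\{0,1,2,3\}$,
\begin{equation}\label{polar}
\begin{aligned}
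\cT(E_{13}e_\alpha,\,E_{24}e_\beta,\,E_{13}e_\alpha,\,E_{24}e_\beta)&=\theta_1/3,\\
\cT(E_{23}e_\alpha,\,E_{14}e_\beta,\,E_{13}e_\gamma e_\alpha,\,E_{24}\bar e_\gamma e_\beta)&=\theta_2/6 .
\end{aligned}
\end{equation}

\emph{Step 3: identification.} In coordinates, summing over all indices,
$$
\cL_1F=\sum x_{ab}^\alpha x_{cd}^\beta\,D^2F[E_{ab}e_\alpha,E_{cd}e_\beta],\qquad
\cL_2F=\sum x_{cb}^\alpha x_{ad}^\beta\,D^2F[E_{ab}e_\gamma e_\alpha,E_{cd}\bar e_\gamma e_\beta].
$$
Take expectations. There are $O(n^2)$ terms in which both factors $x$ come from the same entry, and each is $O(\Lambda/n)$. To all other terms we apply \eqref{stein}. Those in which $a,b,c,d$ are not distinct contribute $O(\Lambda n)$ in total. The remaining ones are given by \eqref{TI} and \eqref{polar} with $I=(a,c,b,d)$. We obtain
$$
\E\cL_1F(X)=\frac{N^4}{4n^2}\cdot\frac{16\,\theta_1}3+O(\Lambda n^{3/2}),\qquad
\E\cL_2F(X)=\frac{N^4}{4n^2}\cdot\frac{64\,\theta_2}6+O(\Lambda n^{3/2}).
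$$
By (H4), $\theta_1$ and $\theta_2$ are $O(\Lambda n^{-1/4})$. On the single entry $y_{13}$, the form \eqref{quartic} equals $(\theta_1+\theta_2)|y_{13}|^4$. The lemma follows by polarization and \eqref{TI}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{abstract}]
Replace the entries of $X$ by those of an independent $\hG$, one at a time. All intermediate matrices are admissible. By \eqref{swap}, the diagonal entries cost $O(\Lambda n^{-1/2})$ in total.

For an off-diagonal entry $x$, expand $F$ to order four around $x=0$. The remainder is at most $C\Lambda\min(|x|^4,|x|^5)$, whose expectation is $O(\Lambda n^{-2-\delta/2})$. The terms of order at most two agree for both laws. The expected coefficients of order three and four at $x=0$ differ by $O(\Lambda/n)$ from the quantities in Lemmas \ref{third} and \ref{fourth}. One replacement therefore costs at most $C\Lambda(n^{-5/2}+n^{-9/4}+n^{-2-\delta/2})$, and there are fewer than $n^2$ of them.
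\end{proof}

\section{Overlaps of admissible matrices}\label{Univ}

From now on eigenvalues are scaled.

\subsection{Local statistics}

Fix an integer $k$ and $A\ge1$. Let $z_1,\dots,z_k$ be any points with $|z_i|\le1+A/\sqrt n$; they may coincide and may depend on $N$. Let $W$ be the union of the discs of radius $A/\sqrt n$ around the $z_i$ and the $\bar z_i$, and put
$$
\sigma=\sqrt n+n\max_i(1-|z_i|^2)_+ .
$$
This is the natural scale of the overlaps when the windows are all in the bulk, or all at the edge. A \emph{local statistic} is a sum
$$
\Sigma_f(X)=\sum_{\la_1,\dots,\la_l}f\Big(\big(\sqrt n\la_i\big)_{i\le l},\ \big(\Ov(\la_i,\la_j)/\sigma\big)_{i,j\le l}\Big)
$$
over all $l$-tuples of simple eigenvalues of $X$, for some $l\le k$. The function $f:\C^l\times\C^{l^2}\to\R$ is smooth, and vanishes unless its first $l$ arguments all lie in $\sqrt n\,W$. We write $\|f\|_{C^9}$ for the largest supremum norm of the derivatives of order $0$ to $9$.

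\begin{theorem}[Universality of the matrix of overlaps]\label{comparison}
There are $c=c(k,\delta)>0$ and $C=C(k,\delta,\mu,A)$ such that the following holds for every admissible $X$. With probability at least $1-Cn^{-c}$, all eigenvalues of $X$ in $W$ are simple. Moreover, for all local statistics with $\|f_j\|_{C^9}\le n^c$ and all smooth $\Phi:\R^k\to\R$ with $\|\Phi\|_{C^9}\le1$,
$$
\Big|\E\,\Phi\big(\Sigma_{f_1}(X),\dots,\Sigma_{f_k}(X)\big)-\E\,\Phi\big(\Sigma_{f_1}(\hG),\dots,\Sigma_{f_k}(\hG)\big)\Big|\le Cn^{-c}.
$$
\end{theorem}

We multiply the statistic by a cutoff so that Proposition \ref{abstract} applies. The cutoff will equal $1$ with high probability for $\hG$, and the proposition itself will transfer this fact to $X$. \medskip

Let $L=n^c$, where $c\le1/100$ is chosen at the end. We write $a\lesssim b$ if $a\le CL^{C_k}b$, where \emph{the exponent $C_k$ depends on $k$ only}, while $C$ may also depend on $c$ and $A$.

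Consider the square grid of mesh $h=n^{-1/2}L^{-1}$ which contains the coordinate axes. We call \emph{cells} the $O(L^2)$ closed squares of this grid that meet $W$, and we let $\Gamma$ be the union of their boundaries. Put
$$
r=n^{-1/2}L^{-2},\qquad m=\lceil n^{1/4}\rceil,\qquad p=\lceil7/c\rceil .
$$
For $1\le t\le m+1$, let $\Gamma_t$ be the closed neighborhood of $\Gamma$ of radius $tr/m$. All these sets are symmetric about the real axis.

For $1\le a\le N$, let $\Pi_a=E_{aa}$ be the projection onto the $a$-th quaternionic coordinate, and let $\Pi_0=(n\sigma)^{-1/4}\mathrm{Id}$. The norm
$$
\tn M=\max_{0\le a,b\le N}\|\Pi_aM\Pi_b\|_2
$$
controls entries, rows, columns and the Frobenius norm at once. For $B\in\mathcal B$ it satisfies
\begin{equation}\label{norm}
\tn{MBM'}\le\tn M\,\tn{M'},\qquad\tn{MM'}\le N\tn M\,\tn{M'},\qquad|\tr M|+\|M\|_2\le3n\tn M .
\end{equation}
With $R_z=(X-z)^{-1}$, define
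$$
S_t(X)=\sum_{z\in\Gamma_t\cap n^{-2}\mathbb Z[i]}\ \sum_{a,b=0}^Nv_{z,a,b}^{\,p},\qquad v_{z,a,b}=L^{-12}\|\Pi_aR_z\Pi_b\|_2^2,
$$
and $S_t=\infty$ if one of these points is an eigenvalue. This function is continuous with values in $[0,\infty]$, and nondecreasing in $t$. The sum has at most $n^7\le L^p$ terms.

Suppose that $S_t(X)\le C_0$, where $C_0$ is any constant depending on $p$ only. Every point of $\Gamma_t$ is within $2n^{-2}$ of a lattice point of $\Gamma_t$. The Neumann series and \eqref{norm} then show that $\Gamma_t$ contains no eigenvalue and give the first of the bounds
\begin{equation}\label{good}
\sup_{z\in\Gamma_t}\tn{R_z}\le CL^6,\qquad\sum_{z,a,b}v_{z,a,b}^{\,p-j}\le CL^j\quad(0\le j\le9).
\end{equation}
The second one is H\"older's inequality.

If $\Gamma$ contains no eigenvalue, each cell $Q$ has a spectral projector $P_Q=-\frac1{2\pi i}\oint_{\partial Q}R_z\,\dd z$, which is smooth in $X$ and has locally constant rank. We set $H(X)=\Phi(\Sigma_{f_1}(X),\dots,\Sigma_{f_k}(X))$ if all these ranks are at most one, and $H(X)=0$ in every other case. Thus $H$ is invariant under $\Sp(N)$, and smooth wherever $\Gamma$ avoids the spectrum. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty]$. The functions
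\begin{equation}\label{F}
F_t=\chi(S_t)H,\qquad F=\frac1m\sum_{t=1}^mF_t
\end{equation}
are smooth on all of $\M_N(\H)$. The average over $t$ is needed only for (H4).

\subsection{Derivatives of the cutoff}

\begin{lemma}\label{check}
The function \eqref{F} satisfies (H1)--(H4) with $\Lambda\lesssim1$.
\end{lemma}

\begin{proof}
Property (H2) is clear. Since $F_t$ vanishes on the open set $\{S_t>2\}$, we work near a matrix $X$ with $S_t(X)\le C_0$, at which all $P_Q$ have rank at most one. \medskip

\emph{Step 1: coordinates.} The symmetric bilinear forms
$$
\beta_{ab}(M,M')=\tr\big(\Pi_a^2M\,\Pi_b^2M'^{\vee}\big),\qquad0\le a,b\le N,
$$
are bounded by $\tn M\,\tn{M'}$. We call \emph{basic} the following functions of $X$:
$$
\beta_{ab}(R_z,R_w)\quad\text{for }z,w\in\Gamma_t,\qquad\qquad\zeta_Q=\sqrt n\,\la_Q,
$$
where $\la_Q$ is the eigenvalue in an occupied cell $Q$. As $X^*=X^\vee$, we have $R_z^*=R_{\bar z}^\vee$ and $P_Q^*=P_{\bar Q}^\vee$, where $\bar Q$ is the mirror image of $Q$. Hence
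$$
v_{z,a,b}=L^{-12}\beta_{ab}(R_z,R_{\bar z}),\qquad\bar\zeta_Q=\zeta_{\bar Q},\qquad\Ov(\la_Q,\la_{Q'})/\sigma=n\,\beta_{00}(P_{Q'},P_{\bar Q}).
$$
The last expression is a double contour integral of basic functions, of total mass at most $nh^2\le1$. Its conjugate is obtained by exchanging $Q$ and $Q'$.

Locally, we can therefore write $F_t=\psi(u_1,u_2,\dots)$, where each real variable $u_i$ is an integral of basic functions against a fixed complex measure of total variation at most one. The function $H$ involves $O(L^4)$ of these variables and $O(L^{2k})$ tuples of cells. Together with the second bound in \eqref{good}, this gives, at the point considered,
\begin{equation}\label{psi}
\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}\psi|\lesssim1,\qquad0\le j\le9 .
\end{equation}

\emph{Step 2: proof of (H1).} We have $DR_z[Y]=-R_zYR_z$. By \eqref{norm} and \eqref{good},
$$
\tn{\partial^jR_z}\le j!\,\tn{R_z}^{j+1}\lesssim1,\qquad\text{hence}\qquad\sqrt n\,\tn{\partial^jP_Q}\lesssim1\qquad(0\le j\le9).
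$$
Moreover $D\zeta_Q[Y]=\sqrt n\tr(P_QY)$. So every basic function has partial derivatives of order $1$ to $9$ which are $\lesssim1$. By \eqref{psi} and the chain rule, $|\partial^jF_t|\lesssim1$ for $j\le9$. The same argument bounds the derivatives of $H$ and $S_t$. \medskip

\emph{Step 3: proof of (H3).} Say that $(z,a,b)$ touches $I$ if $a\in I$ or $b\in I$. Conjugation by $U_I$ leaves the other terms of $S_t$ unchanged. For a touching term,
$$
\|\Pi_aU_IR_zU_I^*\Pi_b\|_2\le16\max_{a',b'}\|\Pi_{a'}R_z\Pi_{b'}\|_2,
$$
where $a'$ runs over $I$ if $a\in I$ and $a'=a$ otherwise, and similarly for $b'$. Applying this to $U$ and to $U^*$, we see that $S_t^{U_I}$ and $S_t$ are comparable within a factor depending on $p$ only. For $C_0$ large enough, both $F_t$ and $F_t^{U_I}$ thus vanish near any matrix with $S_t>C_0$.

If $S_t\le C_0$, the functions $v_{z,a,b}$ and $v_{z,a,b}^{U_I}$ are bounded, and their derivatives of order at most four are $\lesssim1$ by Step 2. It follows that
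$$
|\partial^j(S_t^{U_I}-S_t)|\lesssim\Xi_I:=\sum_{(z,a,b)\text{ touches }I}v_{z,a,b}^{\,p-4},\qquad0\le j\le4 .
$$
Since $H$ is invariant,
$$
F_t^{U_I}-F_t=H\cdot(S_t^{U_I}-S_t)\int_0^1\chi'\big(S_t+s(S_t^{U_I}-S_t)\big)\dd s,
$$
and the fourth derivatives of this function are $\lesssim\Xi_I$. A given triple touches at most a fraction $8/N$ of the quadruples. By \eqref{good}, the average of $\Xi_I$ is $\lesssim1/n$. \medskip

\emph{Step 4: products of resolvents.} Assume $S_t(X)<3$. Set $\tau=n^{3/4}$ if $S_{t+1}(X)<3$, and $\tau=n$ otherwise. Let $V_{zw}=XR_zR_w=R_w+zR_zR_w$. We claim that for $z,w\in\Gamma_t$ and every eigenvalue $\la$,
\begin{equation}\label{V}
\tn{V_{zw}}+|\la-z|^{-1}\lesssim\tau .
\end{equation}
For $\tau=n$, this follows from \eqref{norm}, \eqref{good} and $|\la-z|^{-1}\le\|R_z\|_2$. In the other case, the disc of radius $r/m$ around $z$ lies in $\Gamma_{t+1}$, so the resolvent is analytic there, with $\tn{R}\lesssim1$. We bound $R_zR_w=(R_z-R_w)/(z-w)$ directly if $|z-w|\ge r/2m$, and by Cauchy's estimate otherwise. As $m/r\lesssim n^{3/4}$, the claim follows. \medskip

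\emph{Step 5: proof of (H4).} Put $\langle u,u'\rangle=\sum_BDu[BX]\,Du'[B^*X]$. By the chain rule,
\begin{align*}
\cL_1F_t&=\sum_i\partial_i\psi\,\cL_1u_i+\sum_{i,j}\partial_i\partial_j\psi\,Du_i[X]\,Du_j[X],\\
\cL_2F_t&=\sum_i\partial_i\psi\,\cL_2u_i+\sum_{i,j}\partial_i\partial_j\psi\,\langle u_i,u_j\rangle .
\end{align*}
We show that all basic functions $u,u'$ satisfy
\begin{equation}\label{basic}
|Du[X]|\lesssim\tau,\qquad|\cL_1u|+|\cL_2u|\lesssim n\tau,\qquad|\langle u,u'\rangle|\lesssim\tau^2 .
\end{equation}

Let $u=\beta(R_z,R_w)$ with $\beta=\beta_{ab}$. We have $DR_z[X]=-V_{zz}$ and $D^2R_z[X,X]=2(V_{zz}+zR_zV_{zz})$. With \eqref{norm} and \eqref{V}, this bounds $Du[X]$ and $\cL_1u$. By Fact \ref{sumrules} and $(B^*)^\vee=B$,
$$
\sum_BR_zBXR_zB^*XR_z=2\tr(XR_z)V_{zz},
$$
$$
\sum_B\beta(R_zBXR_z,R_wB^*XR_w)=\sum_B\tr\Big(\Pi_a^2R_z\,B\big[XR_z\Pi_b^2(XR_w)^\vee\big]B\,R_w^\vee\Big)=-2\beta(V_{zw},V_{zw}).
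$$
Consequently
$$
\cL_2u=4\tr(XR_z)\beta(V_{zz},R_w)+4\tr(XR_w)\beta(R_z,V_{ww})-4\beta(V_{zw},V_{zw}).
$$
This is $\lesssim n\tau$ in modulus, because $|\tr(XR_z)|=|n+z\tr R_z|\lesssim n$.

Let $u=\zeta_Q$ and $\la=\la_Q$. By homogeneity, $Du[X]=u=O(\sqrt n)$ and $\cL_1u=0$. Write $\tr(XR_z)=\la/(\la-z)+g(z)$, where $g$ is analytic on $Q$. By \eqref{V} and the maximum principle, $|g|\lesssim n$ on $Q$. Differentiating $P_Q$ under the integral and using Fact \ref{sumrules},
$$
\cL_2u=\frac{\sqrt n}{2\pi i}\oint_{\partial Q}2\big(\tr XR_z\big)^2\dd z=-4\sqrt n\,\la\,g(\la),\qquad\text{so that}\qquad|\cL_2u|\lesssim n^{3/2}.
$$

It remains to bound the brackets. Define $\nabla u\in\M_n(\C)$ by $Du[Y]=\tr(\nabla u\,Y)$. By Fact \ref{sumrules}, $\langle u,u'\rangle=2\tr(X\nabla u\,X\nabla u')$. The gradient of $\zeta_Q$ is $\sqrt nP_Q$. The gradient of $\beta_{ab}(R_z,R_w)$ is the sum of $R_z\Pi_bM\Pi_aR_z$, where $M=-\Pi_bR_w^\vee\Pi_a$ satisfies $\|M\|_2\lesssim1$, and of the same term with $z$ and $w$ exchanged. A bracket is thus a sum of at most four terms, each equal to twice an expression of one of the forms
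$$
\tr\big(M\,\Pi_aV_{zw}\Pi_d\,M'\,\Pi_cV_{zw}\Pi_b\big),\qquad
\frac{\sqrt n\,\la_Q^2}{(\la_Q-z)^2}\tr\big(M\,\Pi_aP_Q\Pi_b\big),\qquad
n\la_Q^2\,\mathbf 1_{Q=Q'} .
$$
All three are $\lesssim\tau^2$ in modulus, by \eqref{V} and Step 2. This proves \eqref{basic}.

By \eqref{psi}, we get $|\cL_1F_t|+|\cL_2F_t|\lesssim n\tau$. For a given $X$, at most one index $t$ satisfies $S_t<3\le S_{t+1}$. Therefore $|\cL_1F|+|\cL_2F|\lesssim n^{7/4}+n^2/m\lesssim n^{7/4}$.
\end{proof}

\begin{lemma}\label{gaussgood}
With probability at least $1-C/L$, each cell contains at most one eigenvalue of $\hG$, and $S_m(\hG)\le1$.
\end{lemma}

\begin{proof}
Let $\Gamma'$ be the neighborhood of $\Gamma$ of radius $2r$. Its area is $O(L^2hr)=O(1/nL)$. Choose $A'$ such that $\Gamma'$ lies in the disc of radius $1+(A'-1)/\sqrt n$. By Lemma \ref{intensity}, in the upper half of the disc of radius $1+A'/\sqrt n$, the first two correlation functions of $\hG$ are $O(n)$ and $O(n^2)$. By symmetry, the same holds in the lower half. So $\Gamma'$ meets the spectrum with probability $O(1/L)$, and some cell contains two eigenvalues with probability $O(L^2n^2h^4)=O(L^{-2})$.

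Fix $w\in\Gamma'$. Lemma \ref{size}(ii) gives $\E\|R_w\|_2\le C\sqrt{n\sigma}$. We also have $\E|\tr R_w|\le\E\sum_\la|\la-w|^{-1}\le Cn$. Indeed, the eigenvalues in the disc of radius $1+A'/\sqrt n$ have intensity $O(n)$. The others are at distance at least $n^{-1/2}$ from $w$, and their expected number is at most $2\sum_{j\le N}\P(\ga_{2j}>n)\le C\sqrt n$, by Chebyshev's inequality.

The law of $R_w$ is unchanged if we conjugate it by an independent Haar element of $\Sp(N)$. This sends any fixed unit vector to a uniform point $\xi$ of the unit sphere of $\C^n$. For a fixed matrix $M$ and $q\ge2$, comparison with a Gaussian vector gives
$$
\big\|\,\|M\xi\|\,\big\|_{L^q}\le C_q\frac{\|M\|_2}{\sqrt n},\qquad\|\xi^*M\xi\|_{L^q}\le C_q\frac{|\tr M|+\|M\|_2}n .
$$
The first bound controls rows and columns. The second controls entries, by polarization. Taking the maximum over $O(n^2)$ quantities and using $\sigma\le2n$, we obtain
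$$
\E\tn{R_w}\le C_qn^{2/q}\,\E\left(\frac{|\tr R_w|}n+\frac{\|R_w\|_2}{\sqrt{n\sigma}}\right)\le CL
$$
for $q$ large enough. When $\Gamma'$ avoids the spectrum, the mean value property gives
$$
\sup_{z\in\Gamma_m}\tn{R_z}\le\frac1{\pi r^2}\int_{\Gamma'}\tn{R_w}\,\dd^2w .
$$
The right-hand side has expectation $O(L^4)$, so it is at most $L^5$ with probability $1-O(1/L)$. In that case $S_m\le L^p\cdot L^{-2p}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comparison}]
By Lemma \ref{check}, Proposition \ref{abstract} applies with $\Lambda=Cn^{cC_k}$. Choose $c$ such that $c(C_k+1)\le\min(1/4,\delta/2)$. Then $|\E F(X)-\E F(\hG)|\le C/L$.

Let $F^0$ be the function \eqref{F} for $\Phi\equiv1$. It takes values in $[0,1]$, it vanishes unless all eigenvalues in $W$ are simple, and $F=F^0\cdot\Phi(\Sigma_{f_1},\dots,\Sigma_{f_k})$. Lemma \ref{gaussgood} gives $\E F^0(\hG)\ge1-C/L$. The comparison applied to $F^0$ gives the same bound for $X$, which proves the first claim. The second follows from $|F-\Phi(\Sigma_{f_1},\dots,\Sigma_{f_k})|\le1-F^0$.
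\end{proof}

\subsection{Limit of diagonal overlaps}

\begin{theorem}[Universal limit of diagonal overlaps]\label{main}
For every $k$ there is $c_0=c_0(k,\delta)>0$ with the following property. Let $X$ be admissible, and let $z_1,\dots,z_k$ be points of the closed upper half-plane, depending on $N$, such that
$$
\limsup|z_i|<1,\qquad\sqrt N\,|z_i-z_j|\to\infty\quad(i\ne j).
$$
Assume that each $\sqrt N\im z_i$ tends to $0$ or to $\infty$, and set $\nu_i=4$ or $\nu_i=2$ respectively. Let $D_i$ be the disc of center $z_i$ and radius $\eta/\sqrt n$, where $\eta\to0$ and $\eta\ge n^{-c_0}$.

For large $N$, the event that every $D_i$ contains an eigenvalue of $X$ has positive probability. Conditionally on this event, with probability tending to one, the eigenvalue $\la_i\in D_i$ is simple and unique up to conjugation, and
$$
\left(\frac{\Ov(\la_i,\la_i)}{2N(1-|z_i|^2)}\right)_{i\le k}\distconv\left(\ga_{\nu_i}^{-1}\right)_{i\le k},
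$$
where the $k$ gamma variables are independent.
\end{theorem}

For $k=1$ and $z_1=0$, this is the limit of \cite[Theorem 3.5]{Dubach}, now for every admissible matrix.

\begin{proof}
Let $D_i^+$ be the part of $D_i$ in the open upper half-plane. If $D_i$ contains a non-real eigenvalue, so does $D_i^+$. Let $\cN$ be the number of $k$-tuples of simple eigenvalues in $\prod D_i^+$. For a smooth, compactly supported $g:\R^k\to[0,1]$, let $\cN_g$ be the sum, over these tuples, of $g$ evaluated at the normalized diagonal overlaps. Let $\bar g$ be the expectation of $g$ under the claimed limit.

Consider first $\hG$, and let $\pi_N=\E\cN$. Any sequence of tuples in $\prod\sqrt nD_i^+$ satisfies the assumptions of Theorem \ref{joint}, so its conclusions hold uniformly on this set. Together with Lemma \ref{intensity}, they give
$$
\liminf\eta^{-4k}\pi_N>0,\qquad\E\cN_g=(\bar g+o(1))\pi_N,\qquad\E(\cN\mathbf 1_{\cN\ge2})\le C\eta^2\pi_N .
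$$
For the last bound, note that $\cN\ge2$ requires a further eigenvalue in $\bigcup D_i^+$. It follows that
\begin{equation}\label{three}
\P(\cN\ge2)=o(\pi_N),\qquad\P(\cN=1)=(1+o(1))\pi_N,\qquad\E(\cN_g\mathbf 1_{\cN=1})=(\bar g+o(1))\pi_N .
\end{equation}

We now transfer \eqref{three} to $X$. Let $c=c(k+1,\delta)$ be as in Theorem \ref{comparison}, used with one center repeated, and let $c_0=c/(50k)$. Then $\eta^{-45k}=o(n^c)$ and $\eta^{5k}+n^{-c}=o(\pi_N)$. Consider the layer of points within $\eta^{5k}/\sqrt n$ of $\bigcup\partial D_i^+$. The spectrum of $\hG$ meets the layer of double width with probability $O(\eta^{5k})$. Apply Theorem \ref{comparison} to a smooth function lying between the indicators of these two layers. It shows that, outside an event of probability $o(\pi_N)$, the eigenvalues of $X$ in $W$ are simple and avoid the first layer. In particular, no $D_i$ contains a real eigenvalue.

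Outside this event, $\cN$ and $\cN_g$ coincide with local statistics obtained by smoothing the indicators of the $D_i^+$ inside the layer. The corresponding functions have $C^9$ norms $O(\eta^{-45k})$. As $\cN$ is an integer and $0\le\cN_g\le\cN$, the three quantities in \eqref{three} are expectations of fixed smooth functions of $(\cN,\cN_g)$ with finite $C^9$ norm. By Theorem \ref{comparison}, \eqref{three} holds for $X$ with the same $\pi_N$. The conditioning event differs from $\{\cN=1\}$ by an event of probability $o(\pi_N)$, and the theorem follows.
\end{proof}

The asymptotic independence also makes the inverse gamma law visible in a single large matrix. The first marginal below is the circular law; see \cite{NO} for that law with non-Gaussian quaternionic entries.

\begin{corollary}\label{LLN}
For admissible $X$, the measure $\mu_N=\frac1n\sum_{\la\ \mathrm{simple}}\delta_{(\la,\,\Ov(\la,\la)/n)}$ converges weakly, in probability, to the law $\mu_\infty$ of $\big(Z,(1-|Z|^2)/\ga_2\big)$, where $Z$ is uniform on the unit disc and independent of $\ga_2$.
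\end{corollary}

\begin{proof}
Let $g\ge0$ be smooth with compact support in $\{|z|<1,\ \im z>0\}\times\R$, and let $\bar g(z)=\E g(z,(1-|z|^2)/\ga_2)$. For $\hG$, Theorem \ref{joint}(b) with $k=2$, Lemma \ref{intensity} and dominated convergence show that $\mu_N(g)-\frac1n\sum_\la\bar g(\la)\to0$ in $L^2$. By the circular law for QGE, $\mu_N(g)\to\mu_\infty(g)$ in $L^2$.

Let $\phi\ge0$ be a smooth, compactly supported function on $\C$ with integral one. Then
$$
\mu_N(g)=\int\Sigma_z\,\dd^2z,\qquad\Sigma_z=\sum_{\la\ \mathrm{simple}}\phi\big(\sqrt n(\la-z)\big)\,g\big(\la,\Ov(\la,\la)/n\big).
$$
Let $\Phi_M$ be smooth with compact support, with $0\le\Phi_M(x)\le x$ for $x\ge0$ and $\Phi_M(x)=x$ on $[0,M]$. Put $Y_M=\int\Phi_M(\Sigma_z)\,\dd^2z\le\mu_N(g)$. For $\hG$, Lemma \ref{intensity} gives $\E\Sigma_z^3\le C$, so $\|\mu_N(g)-Y_M\|_{L^2}\le CM^{-1/2}$. By Theorem \ref{comparison} with two windows, the first two moments of $Y_M$ are the same for $X$ and $\hG$, up to $o(1)$. Letting $M\to\infty$, we obtain $\mu_N(g)\ge\mu_\infty(g)-o_P(1)$ for $X$. The lower half-disc follows by symmetry. Since $\mu_N$ has mass at most one and $\mu_\infty$ gives mass one to these two open sets, the lower bounds imply convergence.
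\end{proof}

Two regimes are covered by Theorem \ref{comparison} but not by Theorem \ref{main}: the edge, and points at a distance of order exactly $N^{-1/2}$ from the real axis. There we have shown that the overlaps behave as in QGE, without computing their law. We also do not claim that the exponent $4+\delta$ is optimal.

\end{document}
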